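# A Quasi-Polynomial Approximation Scheme for Nonconvex–Nonconcave Minimax Problems with Quadratic Structure over Euclidean Balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimax problems with a fixed number $k$ of minimization and maximization stages. Each stage chooses a point of a Euclidean unit ball. The objective is an arbitrary function, $L$-Lipschitz in the maximum norm, of $m$ quadratics of spectral norm at most one in $n$ variables. Neither convexity nor concavity is assumed. We give a deterministic algorithm that finds the global value, and strategies for both players, within an additive error $\epsilon$. For fixed $k$ and $L/\epsilon$ it takes $(2m)^{O(\log^k n)}$ operations in real arithmetic, and it is polynomial in $n$ if $m$ is also fixed. The main step shows that all responses of a player can be imitated by a short list of affine decision rules, obtained from pooled objectives. When the outer function is given by an oracle, quasi-polynomial cost is necessary already for one stage.

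**Key Words.** Discrete and continuous minimax, Global optimization, Pooled objectives, Affine decision rules, Approximation schemes.

## 1 Introduction

A discrete minimax problem can be rewritten as a minimax problem for a pooled objective, that is, a convex combination of the rival objectives (Refs. 1, 2). Obasanjo, Tzallas-Regas and Rustem (Ref. 3) developed an interior-point method for the nonconvex case. Their examples show that solving the optimality conditions may lead to a saddle point or a maximum, and their theory guarantees first-order points. Worst-case design (Ref. 4) needs more. When the adversary chooses from a continuum, a design carries no guarantee unless the inner maximization is global.

In this paper we solve such problems globally, up to a fixed additive error, when the variables lie in Euclidean balls and the objective is a Lipschitz function of bounded quadratics. There are three results.

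1. Given $m$ quadratics of norm at most one in $(x,y)$ and a fixed accuracy, we compute $(2m)^{O(\log n)}$ affine maps $P$. For all $x,y$ in the unit balls, one of the points $(x,P(x))$ reproduces all $m$ values at $(x,y)$ to that accuracy. For fixed $m$, the number of maps is bounded independently of the dimension (Theorem 3.1).
2. Substituting these maps eliminates one minimization or maximization and leaves a problem of the same form. Any fixed number of stages can therefore be solved to fixed accuracy in quasi-polynomial time (Theorem 3.2). The same holds for semi-infinite and bilevel programs of this form, with approximate feasibility (Corollary 3.1).
3. The exponent $\log n$ in the first result has the optimal order. It is also unavoidable for any one-stage algorithm that knows the outer function only through its values (Theorem 4.1).

For one stage and a fixed number of quadratics, polynomial algorithms follow from the work of Barvinok, of Grigoriev and Pasechnik, and of Bienstock (Refs. 5–7). They reach high accuracy, at a cost exponential in $m$. Quasi-polynomial schemes are known for bimatrix games, for existential polynomial problems over simplex-like domains, and for certain operator norms (Refs. 8–10). Gay *et al.* (Ref. 11) recently obtained dimension-free results for one unit vector subject to many quadratic tests, in the setting of quantum proof systems.

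For alternating nonconvex stages, quantifier elimination (Ref. 12) applies to semialgebraic objectives but is exponential in $n$. The interior-point method of Ref. 13 for quadratic minmax problems computes stationary points. Affine decision rules (Ref. 14) and finite lists of decisions (Ref. 15) are standard approximations in robust optimization. We know of no earlier algorithm for our class with $k\ge2$ that is subexponential in $n$, even for fixed $m$.

Several ingredients are borrowed. Describing critical points by multipliers and a low-dimensional kernel goes back to Refs. 5, 6. The enumeration of sparse weights follows Refs. 8, 10. Lemma 3.3 uses a known approximation by Gibbs states (see Ref. 16). Rounding by random signs is used in Ref. 17, distributions of small covariance are exploited in Ref. 18, and the thinning in Lemma 3.4 is the greedy form of Maurey's lemma (Ref. 19). The step that joins them is Lemma 3.1. It gives a pooled Hessian with few small eigenvalues, which makes the response an affine function of the earlier decisions with bounded slope.

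## 2 Description of Algorithm

We first state the problem, then construct the decision rules, and finally use them to remove one stage at a time.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,\Sigma\rangle=\operatorname{tr}A\Sigma$ for symmetric matrices. The letter $K$ denotes absolute constants, not always the same.

### 2.1 Minimax Problem

Let $B_t$ be the unit ball of $R^{n_t}$, and let $n=n_1+\dots+n_k\ge2$. We consider

$$V=\operatorname*{opt}_{x_1\in B_1}\ \cdots\ \operatorname*{opt}_{x_k\in B_k}\ \varphi\big(q_1(x_1,\dots,x_k),\dots,q_m(x_1,\dots,x_k)\big),\tag{1}$$

where each "opt" is either min or max. A polynomial $q$ of degree at most two has a unique representation $q(w)=\langle\hat w,Q\hat w\rangle$ with $\hat w=(1,w)$ and $Q$ symmetric. We put $\|q\|=\|Q\|$ and make two assumptions.

**(A1) Scaling:** each $q_j$ has degree at most two, and $\|q_j\|\le1$.

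**(A2) Continuity:** $|\varphi(z)-\varphi(z')|\le L\|z-z'\|_\infty$ for all $z,z'\in R^m$, with $L$ known.

**Remark 2.1** Every expression formed from the coordinates by nested maxima and minima satisfies A2 with $L=1$, whatever its size. Thus (1) includes discrete quadratic minimax, continuous minimax problems such as $\min_x\max_y\min_jq_j(x,y)$, and min-max-min problems with recourse. Nonconvex Lipschitz transformations of the $q_j$ are also allowed.

We count real arithmetic operations and evaluations of $\varphi$. Elementary functions and spectral decompositions are treated as operations of polynomial cost.

### 2.2 Inner Problem and Parameters

The inner iterations receive a tolerance $\delta\in(0,1/8]$ and $M$ pairs $(A_j,C_j)$. Here $A_j$ is a symmetric $N\times N$ matrix, $C_j$ is an $N\times p$ matrix, and both have norm at most one. The family contains $(I,0)$ and is closed under change of sign. Put

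$$h_j(x,y)=\langle y,A_jy\rangle+2\langle y,C_jx\rangle,\qquad x\in R^p,\quad y\in R^N.\tag{2}$$

We use the following known inequalities.

**(F1)** If $X_1,\dots,X_s$ are independent, centered, symmetric random matrices of order $D$ with $\|X_i\|\le b$, then $\Pr(\|\sum_iX_i\|\ge a)\le2D\exp(-a^2/(8sb^2))$. This is the matrix Hoeffding inequality (Ref. 20, Theorem 1.3).

**(F2)** There is an absolute constant $K_0\ge1$ such that, for $\sigma$ uniform on $\{-1,1\}^N$, every symmetric $S$, every vector $g$ and every $r\ge2$,

$$\big(E|\langle\sigma,S\sigma\rangle-\operatorname{tr}S|^r\big)^{1/r}\le K_0\big(\sqrt r\,\|S\|_F+r\|S\|\big),\qquad\big(E|\langle g,\sigma\rangle|^r\big)^{1/r}\le\sqrt r\,\|g\|.$$

These are the moment form of the Hanson–Wright inequality (Ref. 21) and Khintchine's inequality.

Let $r$ be the least even integer with $2^r\ge8M$, and set

$$\eta=\frac{\delta^2}{36K_0^2r},\qquad s=\left\lceil\min\left\{\frac{512\ln(2N+3)}{\delta^4},\frac{4M}{\delta^2}\right\}\right\rceil,$$

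$$T=\left\lfloor\frac{16\ln(N+1)}{\delta^2}\right\rfloor,\qquad J=\left\lceil64M^22^r\delta^{-2r}\right\rceil.$$

### 2.3 Pooled Rules

Let $\Xi$ be the unit simplex of $R^M$. For $\alpha\in\Xi$ write

$$A(\alpha)=\sum_j\alpha_jA_j,\qquad C(\alpha)=\sum_j\alpha_jC_j.$$

Let $U(\alpha)$ be spanned by the eigenvectors of $A(\alpha)$ with eigenvalue less than $\delta/2$. Call $\alpha$ *admissible* if $s\alpha$ is an integer vector and $\dim U(\alpha)\le2/\eta$.

Let $A(\alpha)^\sharp$ equal the inverse of $A(\alpha)$ on $U(\alpha)^\perp$ and zero on $U(\alpha)$. Define

$$R(\alpha)=-A(\alpha)^\sharp C(\alpha).\tag{3}$$

Both $A(\alpha)^\sharp$ and $R(\alpha)$ have norm at most $2/\delta$.

Fix an orthonormal basis of $U(\alpha)$. Let $\mathcal U(\alpha)$ consist of the points of $U(\alpha)$ of norm at most 2 whose coordinates are integer multiples of $\delta/\sqrt{\dim U(\alpha)}$. If $U(\alpha)=\{0\}$, put $\mathcal U(\alpha)=\{0\}$. Rounding toward zero shows that every point of $U(\alpha)$ of norm at most 2 is within $\delta$ of this grid. Comparison of volumes gives

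$$|\mathcal U(\alpha)|\le(13/\delta)^{\dim U(\alpha)}.\tag{4}$$

### 2.4 Offsets

The rules are completed by constant vectors, called offsets, which are built in three steps.

**Targets.** Let $\hat A_j=\operatorname{diag}(A_j,0)$, of order $N+1$. For every sequence $j_1,\dots,j_\ell$ with $0\le\ell\le T$, form

$$G=\frac\delta4\sum_{i=1}^{\ell}\hat A_{j_i},\qquad\rho=\frac{e^G}{\operatorname{tr}e^G},\qquad\zeta=\big(2\langle\hat A_j,\rho\rangle\big)_{j=1}^M.\tag{5}$$

These vectors $\zeta$ are the targets, and there are at most $(M+1)^T$ of them. If $(5/\delta)^M<(M+1)^T$, we use the grid $(\delta\mathbb Z\cap[-2,2])^M$ as the set of targets instead.

**Covariances.** For each target $\zeta$, compute a feasible point within $\delta$ of optimal for the semidefinite program

$$\min_\Sigma\Big\{\max_j|\langle A_j,\Sigma\rangle-\zeta_j|\ \Big|\ 0\preceq\Sigma\preceq\eta I,\ \operatorname{tr}\Sigma\le2\Big\}.\tag{6}$$

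An interior-point method does this at polynomial cost (Ref. 22). Let $\mathcal S$ be the set of matrices obtained.

**Signs.** Let $\Omega$ be a multiset of at most $(2N)^{2r}$ vectors in $\{-1,1\}^N$ whose coordinates are unbiased and $2r$-wise independent. To obtain one, evaluate each polynomial of degree less than $2r$ at $N$ distinct points of a binary field with at most $2N$ elements, and keep one bit of each value.

For $\Sigma\in\mathcal S$, use the spectral decomposition to write $\Sigma=WW^T$, where the square matrix $W$ has orthogonal columns. Let $\mathcal D'$ be the multiset of those $d=W\sigma$, $\sigma\in\Omega$, for which

$$|\langle d,A_jd\rangle-\langle A_j,\Sigma\rangle|\le\delta\qquad\text{for all }j.\tag{7}$$

The proof of Lemma 3.4 shows that $\mathcal D'$ is not empty. Let $\omega$ be the mean of the tensors $d^{\otimes r}$ over $\mathcal D'$. Choose $d_1,\dots,d_J\in\mathcal D'$ successively so that

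$$\Big\langle\sum_{i'<i}\big(d_{i'}^{\otimes r}-\omega\big),\ d_i^{\otimes r}-\omega\Big\rangle\le0.\tag{8}$$

This is possible because the left side has mean zero as $d_i$ ranges over $\mathcal D'$. Testing (8) requires only the numbers $\langle d,d'\rangle^r$. Put $\mathcal D(\Sigma)=\{d_1,\dots,d_J\}$.

The output of the inner iterations is the list

$$\mathcal P=\big\{x\mapsto R(\alpha)x+u+d\ \big|\ \alpha\text{ admissible},\ u\in\mathcal U(\alpha),\ \Sigma\in\mathcal S,\ d\in\mathcal D(\Sigma)\big\}.\tag{9}$$

### 2.5 Merit Function

Suppose that the stages after $t$ have been removed. The current objective is $F_t=\varphi_t(q^t_1,\dots,q^t_{m_t})$, and it satisfies A1 and A2 with constant $L_t$. Put $w=(x_1,\dots,x_{t-1})$ and $y=x_t$, so that $\|\hat w\|\le\sqrt k$. Write

$$q^t_j(w,y)=\langle\hat w,Q_j^{00}\hat w\rangle+2\langle y,Q_j^{10}\hat w\rangle+\langle y,Q_j^{11}y\rangle.\tag{10}$$

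We run the inner iterations on the $M_t=2m_t+2$ pairs

$$\pm\big(Q_j^{11}/\sqrt k,\ Q_j^{10}\big),\quad\pm(I,0),\qquad\text{with}\quad\delta_t=\frac{\epsilon}{216\,k^{3/2}L_t}.\tag{11}$$

Let $\mathcal P_t$ be the resulting list, and put $y_P(w)=P(\hat w/\sqrt k)$ for $P\in\mathcal P_t$.

The point $y_P(w)$ may lie outside $B_t$. We therefore compare rules through the merit function

$$\Phi_P(w)=F_t\big(w,y_P(w)\big)\pm2\sqrt k\,L_t\max\{0,\|y_P(w)\|^2-1\},\tag{12}$$

with the plus sign at a minimization stage and the minus sign at a maximization stage. The next objective is

$$F_{t-1}(w)=\operatorname*{opt}_{P\in\mathcal P_t}\Phi_P(w),\tag{13}$$

where opt is that of stage $t$. We regard it as a function of the $m_{t-1}=(m_t+1)|\mathcal P_t|$ quadratics

$$\frac{\delta_t^2}{10}\,q^t_j\big(w,y_P(w)\big),\qquad\frac{\delta_t^2}{10}\big(\|y_P(w)\|^2-1\big).\tag{14}$$

**Algorithm 1: Elimination by pooled decision rules**

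- **Step 0: Initialization.** Given $\epsilon\in(0,L]$, set $t=k$, $m_k=m$, $L_k=L$ and $F_k=\varphi(q_1,\dots,q_m)$.
- **Step 1: Inner iterations.** Use the data (11).
  - **Step 1.1:** Compute $R(\alpha)$ and $\mathcal U(\alpha)$ for every admissible $\alpha$.
  - **Step 1.2:** Compute $\mathcal S$ and the sets $\mathcal D(\Sigma)$.
  - **Step 1.3:** Form $\mathcal P_t$ by (9).
- **Step 2: Elimination.** Define $F_{t-1}$ by (12)–(14), and set $L_{t-1}=30\sqrt k\,L_t/\delta_t^2$.
- **Step 3: New outer iteration.** Set $t=t-1$. If $t>0$, go to Step 1.
- **Step 4: Output.** Return the number $F_0$ and the following strategies. At stage $t$, after the history $w$, select a rule $P$ attaining (13) and play the projection of $y_P(w)$ onto $B_t$.

## 3 Convergence Results

We first show that the list (9) imitates every response. We then bound the error and cost accumulated over the stages.

### 3.1 Accuracy of the Inner Iterations

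**Lemma 3.1** *Let $\|x\|\le1$ and $\|y\|\le1$. There are $c\in R^N$, a matrix $0\preceq\Sigma\preceq\eta I$ and weights $\alpha\in\Xi$ such that:*

(i) $\|c\|^2+\operatorname{tr}\Sigma\le2$;

(ii) $|h_j(x,c)+\langle A_j,\Sigma\rangle-h_j(x,y)|\le2\delta$ *for all $j$;*

(iii) $A(\alpha)c+C(\alpha)x=0$;

(iv) *$A(\alpha)$ has at most $2/\eta$ eigenvalues less than $\delta$, counted with multiplicity.*

**Proof.** Define

$$v(c,\Sigma)=\max_j\{h_j(x,c)+\langle A_j,\Sigma\rangle-h_j(x,y)\},$$

and consider the auxiliary discrete minimax problem

$$\min\{v(c,\Sigma)-\delta\operatorname{tr}\Sigma\mid c\in R^N,\ 0\preceq\Sigma\preceq\eta I\}.\tag{15}$$

Its objective vanishes at $(y,0)$. Since $(I,0)$ is one of the pairs,

$$\|c\|^2+\operatorname{tr}\Sigma\le1+v(c,\Sigma).$$

Wherever the objective is nonpositive, we therefore have $v\le\delta\operatorname{tr}\Sigma\le\delta(1+v)$. This gives $v\le2\delta$ and (i). In particular this level set is compact, so (15) has a minimizer $(c,\Sigma)$ in it. Closure under change of sign turns $v\le2\delta$ into (ii).

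Let $\Xi_0$ be the face of $\Xi$ supported on the indices that attain $v(c,\Sigma)$. Directional derivatives at the minimizer are nonnegative. Hence, for $\|\Delta c\|\le1$ and $0\preceq\Sigma'\preceq\eta I$,

$$\max_{\alpha\in\Xi_0}\big\{2\langle\Delta c,A(\alpha)c+C(\alpha)x\rangle+\langle A(\alpha)-\delta I,\Sigma'-\Sigma\rangle\big\}\ge0.$$

The expression in braces is affine in $\alpha$ and in $(\Delta c,\Sigma')$, and both domains are compact and convex. By the minimax theorem, a single $\alpha$ makes it nonnegative for all $(\Delta c,\Sigma')$. Taking $\Sigma'=\Sigma$ gives (iii).

Taking $\Delta c=0$ shows that $\Sigma$ minimizes $\langle A(\alpha)-\delta I,\Sigma'\rangle$ over $0\preceq\Sigma'\preceq\eta I$. Let $(\lambda_i,e_i)$ be orthonormal eigenpairs of $A(\alpha)$. The function minimized is

$$\sum_i(\lambda_i-\delta)\langle e_i,\Sigma'e_i\rangle,$$

and the numbers $\langle e_i,\Sigma'e_i\rangle$ range independently over $[0,\eta]$. Thus $\langle e_i,\Sigma e_i\rangle=\eta$ whenever $\lambda_i<\delta$. Since $\operatorname{tr}\Sigma\le2$, (iv) follows. ∎

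The algorithm never solves the nonconvex problem (15). It uses only the form of the optimality conditions.

**Lemma 3.2** *For $x$ and $c$ as in Lemma 3.1, there are an admissible $\tilde\alpha$ and $u\in\mathcal U(\tilde\alpha)$ with*

$$\|R(\tilde\alpha)x+u-c\|\le4\delta.$$

**Proof.** The matrices

$$Z_j=\begin{pmatrix}A_j&C_jx\\(C_jx)^T&0\end{pmatrix}$$

have norm at most 2. We claim that some $\tilde\alpha\in\Xi$ with $s\tilde\alpha$ integer satisfies

$$\Big\|\sum_j(\tilde\alpha_j-\alpha_j)Z_j\Big\|\le\delta^2/2.\tag{16}$$

If $s\ge4M/\delta^2$, round each $\alpha_j$ up or down to a multiple of $1/s$, preserving the sum. The left side is then at most $2M/s\le\delta^2/2$. Otherwise, let $\tilde\alpha$ be the empirical distribution of $s$ independent samples from $\alpha$. By F1 with $b=4$, inequality (16) fails with probability at most $2(N+1)\exp(-s\delta^4/512)<1$. This proves the claim.

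From (16), both $\|A(\tilde\alpha)-A(\alpha)\|$ and $\|(C(\tilde\alpha)-C(\alpha))x\|$ are at most $\delta^2/2$. Weyl's inequality and Lemma 3.1(iv) give $\dim U(\tilde\alpha)\le2/\eta$, so $\tilde\alpha$ is admissible. Parts (i) and (iii) give

$$\|A(\tilde\alpha)c+C(\tilde\alpha)x\|\le3\delta^2/2.$$

Let $\Pi$ be the orthogonal projector onto $U(\tilde\alpha)$. Then

$$(I-\Pi)c-R(\tilde\alpha)x=A(\tilde\alpha)^\sharp\big(A(\tilde\alpha)c+C(\tilde\alpha)x\big),$$

and this vector has norm at most $3\delta$. Choose $u\in\mathcal U(\tilde\alpha)$ within $\delta$ of $\Pi c$. ∎

**Lemma 3.3** *If $0\preceq\Sigma\preceq\eta I$ and $\operatorname{tr}\Sigma\le2$, then some $\tilde\Sigma\in\mathcal S$ satisfies $|\langle A_j,\tilde\Sigma-\Sigma\rangle|\le3\delta$ for all $j$.*

**Proof.** It suffices to find a target with $|\langle A_j,\Sigma\rangle-\zeta_j|\le\delta$ for all $j$. For that target the optimal value of (6) is at most $\delta$, so the computed matrix has residual at most $2\delta$.

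For the grid of targets this is clear, since $|\langle A_j,\Sigma\rangle|\le2$. For the targets (5), put $\beta=\delta/4$ and

$$\rho_*=\operatorname{diag}\big(\Sigma/2,\ 1-\operatorname{tr}\Sigma/2\big),\qquad\Lambda(G)=\ln\operatorname{tr}e^G-\langle G,\rho_*\rangle.$$

The matrix $\rho_*$ is positive semidefinite with trace one. Hence $\Lambda\ge0$, and $\Lambda(0)=\ln(N+1)$.

Start from $G=0$. While some $j$ satisfies $\langle\hat A_j,\rho_*-\rho\rangle>2\beta$, where $\rho=e^G/\operatorname{tr}e^G$, add $\beta\hat A_j$ to $G$. The Golden–Thompson inequality $\operatorname{tr}e^{X+Y}\le\operatorname{tr}(e^Xe^Y)$ and the bound $e^{\beta\hat A_j}\preceq(1+\beta^2)I+\beta\hat A_j$ give

$$\Lambda(G+\beta\hat A_j)-\Lambda(G)\le\beta\langle\hat A_j,\rho-\rho_*\rangle+\beta^2<-\beta^2.$$

The process therefore stops after at most $T$ additions. By closure under change of sign, the final $\rho$ satisfies $|\langle\hat A_j,\rho_*-\rho\rangle|\le\delta/2$ for all $j$. Its target has the required property. ∎

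**Lemma 3.4** *Let $\Sigma\in\mathcal S$. Every $d\in\mathcal D(\Sigma)$ satisfies (7) and $\|d\|^2\le2$. Given any vectors $g_1,\dots,g_M$ of norm at most one, some $d\in\mathcal D(\Sigma)$ also satisfies $|\langle g_j,d\rangle|\le\delta$ for all $j$.*

**Proof.** The columns of $W$ are orthogonal, so $\|W\sigma\|^2=\operatorname{tr}\Sigma\le2$. For $\|g\|\le1$ we have

$$\|W^TA_jW\|\le\eta,\qquad\|W^TA_jW\|_F\le\sqrt{2\eta},\qquad\|W^Tg\|\le\sqrt\eta.$$

Since $r$ is even, the moments in F2 are expectations of polynomials of degree at most $2r$. They are unchanged when $\sigma$ is uniform on $\Omega$. For $d=W\sigma$, the choice of $\eta$ thus gives

$$E\big(\langle d,A_jd\rangle-\langle A_j,\Sigma\rangle\big)^r\le(\delta/2)^r,\qquad E\langle g,d\rangle^r\le(\delta/2)^r.$$

By Markov's inequality, (7) fails on a fraction at most $M2^{-r}\le1/8$ of $\Omega$. Hence $\mathcal D'$ is not empty, and

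$$\langle g^{\otimes r},\omega\rangle\le2(\delta/2)^r\le\frac{\delta^r}{4M}.$$

Each $d_i^{\otimes r}-\omega$ has Euclidean norm at most $2\cdot2^{r/2}$. By (8), the squared norm of their sum is at most $4J2^r$. The choice of $J$ gives

$$\Big\|\frac1J\sum_id_i^{\otimes r}-\omega\Big\|\le\frac{\delta^r}{4M}.$$

Combining the last two bounds,

$$\frac1J\sum_{i=1}^J\sum_{j=1}^M\langle g_j,d_i\rangle^r\le\frac{\delta^r}2.$$

All terms are nonnegative, so some $d_i$ has the required property. ∎

**Theorem 3.1 (Affine responses)** *For data as in Section 2.2, the list $\mathcal P$ has the following properties.*

(i) *For all $\|x\|\le1$ and $\|y\|\le1$ there is $P\in\mathcal P$ such that*

$$|h_j(x,P(x))-h_j(x,y)|\le36\delta\qquad\text{for all }j.$$

(ii) *Each $P\in\mathcal P$ has linear part of norm at most $2/\delta$ and constant part of norm at most 4.*

(iii) *The list has at most*

$$\Theta=M^{K\delta^{-4}\min\{M,\ \ln2N\}}$$

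*members. It is computed at a cost polynomial in $\Theta$, $p$ and $(2N)^r$.*

**Proof.** Take $c$ and $\Sigma$ from Lemma 3.1, $\tilde\alpha$ and $u$ from Lemma 3.2, and $\tilde\Sigma$ from Lemma 3.3. Put $\tilde c=R(\tilde\alpha)x+u$. Then $\|\tilde c\|\le\sqrt2+4\delta\le2$.

Apply Lemma 3.4 to $\tilde\Sigma$ and the vectors $g_j=(A_j\tilde c+C_jx)/3$. The resulting $d$ defines a rule with $P(x)=\tilde c+d$, and

$$h_j(x,P(x))=h_j(x,\tilde c)+\langle d,A_jd\rangle+6\langle g_j,d\rangle.$$

The three terms satisfy

$$|h_j(x,\tilde c)-h_j(x,c)|\le\|\tilde c-c\|\,(\|\tilde c\|+\|c\|+2)\le24\delta,$$

$$|\langle d,A_jd\rangle-\langle A_j,\Sigma\rangle|\le4\delta,\qquad6|\langle g_j,d\rangle|\le6\delta.$$

Adding the error $2\delta$ of Lemma 3.1(ii) proves (i). Part (ii) follows from (3) and $\|u+d\|\le2+\sqrt2$.

There are at most $M^s$ admissible weights. By (4) and Section 2.4,

$$|\mathcal P|\le M^s\,(13/\delta)^{2/\eta}\,\min\{(M+1)^T,(5/\delta)^M\}\,J.$$

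Since $r\le K\ln M$, the logarithm of each of the four factors is at most $K\delta^{-4}\min\{M,\ln2N\}\ln M$. Every step of the construction is polynomial in these factors, the size of the data and $|\Omega|$. This proves (iii). ∎

### 3.2 Accuracy and Cost of the Outer Iterations

**Lemma 3.5** *Suppose that $F_t$ satisfies A1 and A2 with constant $L_t\ge\epsilon$. Then $F_{t-1}$, as a function of the quadratics (14), satisfies A1 and A2 with constant $L_{t-1}$.*

*Let $w\in B_1\times\dots\times B_{t-1}$, and let $\bar y$ be the move prescribed in Step 4. At a minimization stage,*

$$F_t(w,\bar y)\le F_{t-1}(w)\le\min_{y\in B_t}F_t(w,y)+\frac\epsilon{2k}.\tag{17}$$

*At a maximization stage,*

$$F_t(w,\bar y)\ge F_{t-1}(w)\ge\max_{y\in B_t}F_t(w,y)-\frac\epsilon{2k}.\tag{18}$$

**Proof.** The first coordinate of $\hat w$ is one, so $y_P(w)=S\hat w$ for a matrix $S$. Theorem 3.1(ii) gives $\|S\|\le2/\delta_t+4\le3/\delta_t$. The quadratics $q_j^t(w,y_P(w))$ and $\|y_P(w)\|^2-1$ therefore have norm at most $1+\|S\|^2\le10/\delta_t^2$. This proves A1.

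As a function of (14), each $\Phi_P$ has Lipschitz constant at most

$$(1+2\sqrt k)\,L_t\cdot10/\delta_t^2\le L_{t-1}.$$

A minimum or maximum over $P$ preserves this bound, which proves A2.

We prove (17); the proof of (18) is symmetric. If $\|e\|=1$ and $a\ge1$, then (10) gives

$$|q^t_j(w,ae)-q^t_j(w,e)|\le(a^2-1)+2\sqrt k\,(a-1)\le2\sqrt k\,(a^2-1).$$

The penalty in (12) thus covers the change in $F_t$ caused by projection onto $B_t$. This is the first inequality.

For the second, fix $y\in B_t$ and apply Theorem 3.1 with $x=\hat w/\sqrt k$. By (10) and (11), some rule satisfies

$$|q_j^t(w,y_P(w))-q_j^t(w,y)|\le36\sqrt k\,\delta_t\quad\text{for all }j,\qquad\|y_P(w)\|^2\le1+36\delta_t.$$

Hence $\Phi_P(w)\le F_t(w,y)+108\sqrt k\,L_t\delta_t=F_t(w,y)+\epsilon/(2k)$. ∎

**Theorem 3.2** *Let A1 and A2 hold and let $0<\epsilon\le L$. Algorithm 1 has the following properties.*

(i) $|F_0-V|\le\epsilon/2$.

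(ii) *Against every opponent, the minimizing strategy secures an objective at most $F_0+\epsilon/2\le V+\epsilon$. The maximizing strategy secures at least $F_0-\epsilon/2\ge V-\epsilon$.*

(iii) *Computing $F_0$, or any move of the strategies, takes at most*

$$(2m)^{\gamma(\ln2n)^k},\qquad\gamma=(2kL/\epsilon)^{K4^k},$$

*operations and evaluations of $\varphi$.*

(iv) *For fixed $m$, $k$ and $L/\epsilon$, the cost is polynomial in $n$. The numbers of rules and of evaluations of $\varphi$ are then bounded independently of $n$.*

**Proof.** Since $L_{t-1}\ge L_t$, Lemma 3.5 applies at every stage. It shows that $F_{t-1}(w)$ differs from $\operatorname{opt}_{y\in B_t}F_t(w,y)$ by at most $\epsilon/(2k)$. Minimization and maximization do not increase uniform errors, so (i) follows by induction.

Suppose that the minimizer follows Step 4. By (17), $F_t\le F_{t-1}$ along the play at each minimization stage. By (18), $F_t\le F_{t-1}+\epsilon/(2k)$ at each maximization stage, whatever move is made. Summing gives $F_k\le F_0+\epsilon/2$. The other half of (ii) is symmetric.

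For (iii), put $\nu_t=1/\delta_t\ge216k^{3/2}$. Step 2 gives $\nu_{t-1}=30\sqrt k\,\nu_t^3\le\nu_t^4$, and hence

$$\prod_{t=1}^k\nu_t^4\le\nu_k^{4^{k+1}},\qquad\nu_k=216k^{3/2}L/\epsilon.$$

By Theorem 3.1(iii),

$$\ln M_{t-1}\le K\nu_t^4\min\{M_t,\ln2n\}\ln M_t.\tag{19}$$

The same theorem bounds the logarithm of the cost of stage $t$ by $K\nu_t^4\ln(2n)\ln M_t$. Iterating (19) with the second term of the minimum bounds all these logarithms by $\gamma\ln(2m)(\ln2n)^k$.

One evaluation of $\varphi_{t-1}$ uses $|\mathcal P_t|$ evaluations of $\varphi_t$. Computing $F_0$ or a move therefore uses at most $\prod_t|\mathcal P_t|\le M_0$ evaluations of $\varphi$, and further work polynomial in $M_0$ and $n$. Enlarging $K$ proves (iii).

Iterating (19) with the first term of the minimum bounds every $M_t$ in terms of $m$, $k$ and $L/\epsilon$ alone. The same then holds for $\Theta$ and $r$ at every stage, which proves (iv). ∎

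Additional constraints can be included if approximate feasibility is accepted.

**Corollary 3.1** *Let $q=(q_1,\dots,q_m)$ satisfy A1, and let $\varphi$ and $\psi$ satisfy A2. Put*

$$f(x)=\max_{\|y\|\le1}\varphi(q(x,y)),\qquad g(x)=\max_{\|y\|\le1}\psi(q(x,y)).$$

*Suppose that the problem $f_*=\min\{f(x)\mid g(x)\le0,\ \|x\|\le1\}$ is feasible. For fixed $L/\epsilon\ge1$, a point with*

$$\|x\|\le1,\qquad f(x)\le f_*+2\epsilon,\qquad g(x)\le\epsilon$$

*can be computed in $(2m)^{O(\log^2n)}$ operations and evaluations of $\varphi$ and $\psi$.*

**Proof.** On the two balls $|q_j|\le3$, so $|f_*-\varphi(0)|\le3L$. Cover this range by a grid of spacing $\epsilon$. For each grid point $v$, apply Algorithm 1 to

$$\min_{\|x\|\le1}\ \max_{\|y\|\le1}\ \max\{\varphi(q(x,y))-v,\ \psi(q(x,y))\}.$$

Select the least $v$ for which $F_0\le\epsilon/2$. The first grid point not below $f_*$ qualifies, so $v\le f_*+\epsilon$. By Theorem 3.2(ii), the first move $x$ satisfies $\max\{f(x)-v,g(x)\}\le\epsilon$. ∎

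**Remark 3.1** Equality and sign constraints, as in Ref. 3, are included by placing the absolute residuals and the functions $-x^i$ in a maximum that defines $\psi$. For an optimistic bilevel program with lower-level objective $\ell$, let $x=(a,b)$ contain both decisions and impose $\max_y\{\ell(a,b)-\ell(a,y)\}\le0$. In both cases the functions involved must be Lipschitz functions of quadratics, with variables in balls.

## 4 Examples and Lower Bounds

We give three examples that explain the form of the results, followed by a lower bound.

**Example 4.1** Constant rules do not suffice. Take $q(x,y)=\langle x,y\rangle$ on $R^N\times R^N$. A fixed $y$ in the unit ball gives $q\ge1/2$ on a fraction at most $e^{-N/8}$ of the unit sphere. A list of constant responses that approximates $\max_yq(x,y)$ within $1/2$ therefore has at least $e^{N/8}$ members. The single affine rule $y=x$ is optimal on the whole sphere.

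**Example 4.2** The cost cannot be polynomial in $n$, $m$ and $L/\epsilon$ together, unless P = NP. Take a quantified Boolean formula with $n$ variables, $k$ alternating blocks starting with $\exists$, and negations only on variables. Replace $\exists$ and $\vee$ by max, and $\forall$ and $\wedge$ by min. With $a=1/(2\sqrt n)$, replace a literal by $\pm x^i-a$ if its variable is existential and by $\pm x^i+a$ if it is universal. This is an instance of (1) with linear $q_j$ and $L=1$.

The winner of the Boolean game can play coordinates $\pm2a$ and read the opponent's moves by their signs. If the formula is true, every true literal then has value at least $a$, so $V\ge a$. If it is false, every false literal has value at most $-a$, so $V\le-a$. Approximation within $1/(3\sqrt n)$ is thus $\Sigma_k^p$-hard (Ref. 23).

**Example 4.3** The balls cannot be replaced by exactly enforced boxes, unless NP has quasi-polynomial algorithms. Let $H$ be the Laplacian of a cubic graph on $n$ vertices, so that $\|H\|\le6$. The maximum of $\langle x,Hx\rangle/6$ over $|x^i|\le1/\sqrt n$ is $2/(3n)$ times the maximum cut. Approximating it within a sufficiently small constant is NP-hard (Ref. 24), although $k=m=1$.

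**Theorem 4.1** *Let $n$ be sufficiently large, let $b=\lfloor\frac12\log_2n\rfloor$, and let $b^2\le m\le\exp(n^{1/4})$. There are quadratics $q_1,\dots,q_m$ on $R^n$ satisfying A1 with the following properties.*

(i) *The image of the unit ball under $q$ contains at least $m^{b/2}$ points at mutual distance at least $1/4$ in the maximum norm.*

(ii) *Suppose that an algorithm knows $\varphi$ only through its values. If it approximates $\min_{\|x\|\le1}\varphi(q(x))$ within $1/20$, with probability at least $2/3$, for every 1-Lipschitz $\varphi$, then it needs at least $m^{b/2}/3$ evaluations in the worst case.*

**Proof.** Choose $a_{ji}\in\{0,1\}$ independently and uniformly, and put $q_j(x)=\sum_ia_{ji}(x^i)^2$. For a set $S$ of $b$ indices, let

$$I_S=\{i\mid a_{ji}=1\text{ for all }j\in S\}.$$

Its expected size is at least $\sqrt n$. By Chernoff's bound, $|I_S|\ge\sqrt n/2$ except with probability $e^{-\sqrt n/8}$. Given this event and $j\notin S$, Hoeffding's bound shows that $a_{ji}=1$ on more than three quarters of $I_S$ with probability at most $e^{-\sqrt n/16}$.

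The total probability of these exceptions is at most $2m^{b+1}e^{-\sqrt n/16}$, which is less than one for large $n$. Fix coefficients for which none occurs.

Let $x_S$ be the normalized indicator vector of $I_S$. Then $q_j(x_S)=1$ for $j\in S$, and $q_j(x_S)\le3/4$ otherwise. Since $\binom mb\ge(m/b)^b\ge m^{b/2}$, this proves (i).

For (ii), compare the constant function $1/8$ with the functions

$$\varphi_S(z)=\min\{1/8,\ \|z-q(x_S)\|_\infty\}.$$

The corresponding optimal values are $1/8$ and $0$. The sets on which the $\varphi_S$ differ from $1/8$ are disjoint. Run an algorithm that makes at most $\tau$ evaluations on the constant function. For some $S$, it queries the corresponding set with probability at most $\tau/\binom mb$. To distinguish $\varphi_S$ from the constant function, this probability must be at least $1/3$. ∎

Apply Theorem 3.1 to these quadratics with $C_j=0$ and $36\delta<1/8$. At $x=0$, each rule can imitate at most one of the points in (i). Thus, for small fixed $\delta$, the bound $M^{O(\log N)}$ on the length of the list is optimal up to the constant in the exponent.

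## 5 Conclusions

For Lipschitz functions of bounded quadratics over Euclidean balls, pooling leads to global solutions without convexity. After a small covariance variable is added, each vector of pooling weights determines an affine response up to a low-dimensional term and an offset. Enumerating these responses removes one stage, and repeating the procedure solves any fixed number of stages to fixed additive accuracy in quasi-polynomial time.

The result concerns complexity. Its dependence on the accuracy is too large for the algorithm to be used as stated, and further constraints are met only approximately. For one stage and an oracle outer function, the dependence on $m$ and $n$ is optimal up to the constant in the exponent. Whether the power $\log^kn$ is needed for $k\ge2$ remains open.
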